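# The Law of Saddle Values of Centered Gaussian Processes Away from Zero, with an Application to Markowitz Spanning Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the value of finitely many nested suprema and infima of a Gaussian process with continuous paths on a compact metric space. For a centered process, we prove that the cdf of this value is continuously differentiable away from zero. On each half-line, the density is either strictly positive or identically zero. No convexity, non-degeneracy or entropy condition is needed. The result has a converse: every continuous positive function of mass less than one on a compact interval not containing zero is the restriction of such a density. We also obtain sharp two-sided density bounds and, for processes with polynomially decaying series remainders, the critical Hölder exponent. For tests of Markowitz spanning, assume strong mixing, a functional central limit theorem, and the existence of a null limit law. We show that subsampling is then asymptotically exact at every level below the mass of that law on $(0,+\infty)$, for arbitrary compact portfolio sets.

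## 1 Introduction

An investor who is offered a larger set of portfolios may gain nothing from it. Stochastic spanning, introduced for risk averters by Arvanitis et al. (2019), describes when this holds for a whole class of preferences. Arvanitis, Scaillet and Topaloglou (2018), hereafter AST, develop the notion for the Markowitz stochastic dominance (MSD) of Levy and Levy (2002). Their test statistic alternates suprema and infima. Its critical values are justified only if the limiting cdf is well behaved at the relevant quantile.

The main probabilistic result of AST, their Theorem 1, addresses this point. Under conditions on Malliavin derivatives, it asserts that the value of a nested optimization has connected support and is absolutely continuous outside a countable set. The exceptional set enters through an assumption that has to be checked in each application. (Throughout, we refer to the 2018 arXiv version.)

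Much more is known for convex functionals. Tsirelson (1975) shows that a Gaussian supremum has a density above the left endpoint of its support, with at most countably many jumps; see also Lifshits (1983) and Davydov, Lifshits and Smorodina (1998). Bobkov (2008) characterizes the laws of suprema through the concavity property of Ehrhard (1983). For norms of centered Gaussian vectors in separable spaces, differentiability of the cdf is classical (see Talagrand (1984) and Linde (1989)). The recent density bounds of Vijaykumar (2026) and Chernozhukov and Koike (2026) also concern convex functionals.

Without convexity, Peccati and Turchi (2021) obtain anti-concentration for the min-max of a finite Gaussian matrix, with constants that depend on its size. Belloni, Fang and Shen (2024) treat the difference of two finite maxima under conditions on variances and correlations. In general settings, the required regularity is usually carried as a parameter or a hypothesis, as in Belloni, Bugni and Chernozhukov (2018) and Fang and Santos (2019). For prospect spanning, Arvanitis, Scaillet and Topaloglou (2020) use a condition on contact sets.

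Our first contribution, in Section 2, concerns arbitrary nested optimizations of a centered Gaussian process with continuous paths on a compact metric space. We remove the Malliavin assumptions and show that the exceptional set is always contained in $\{0\}$. We strengthen absolute continuity to a continuous density with explicit upper and lower bounds. We then prove that this description is complete on compact sets away from zero. Our upper bound may diverge at zero, so it does not replace the finite-dimensional uniform bounds cited above. We also show that Theorem 1 of AST is false in its stated generality, and we correct it for non-Gaussian processes.

Our second contribution is to establish the same regularity for limit laws whose form is unknown. Section 3 uses this for MSD spanning, under strong mixing and a functional central limit theorem. We dispense with the simplicial, extreme point and positive definiteness conditions of AST. Exactness requires that the statistic have a null limit law, and that the level be below the mass of that law on $(0,+\infty)$. We prove existence of the limit in two classes of cases, but not in general.

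Section 4 concludes. All proofs are in the Appendix.

## 2 Probabilistic Results

Let $\Lambda=\prod_{i=1}^s\Lambda_i$ be a product of compact metric spaces, and equip $C(\Lambda)$ with the supremum norm. Let $\operatorname{oper}=\operatorname{opt}_1\circ\cdots\circ\operatorname{opt}_s$. Here $\operatorname{opt}_i$ is a supremum or an infimum over a non-empty subset of $\Lambda_i$, which may depend on the preceding variables. On bounded functions, $\operatorname{oper}$ is monotone and satisfies
$$\operatorname{oper}(ax+b)=a\operatorname{oper}x+b,\qquad a\ge0,\ b\in\mathbb R. \tag{1}$$
Hence it is 1-Lipschitz.

For a real process $X$ with continuous paths, we call $\xi=\operatorname{oper}X$ a *saddle value*. We write $J$ for its cdf, $f=J'$, and $h=\Phi^{-1}\circ J$. The standard normal cdf and density are $\Phi$ and $\phi$.

Let $D$ be the Malliavin derivative, with values in a separable Hilbert space. AST consider the event $\Omega_\tau$ that $X_\lambda=\tau$ and $DX_\lambda=0$ for some $\lambda$. If all these events are empty, their Theorem 1 asserts absolute continuity. The following example shows that this can fail.

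**Example 1.** Let $Z$ be a standard normal variable in the first chaos, and let $q:[0,1]\to\mathbb R$ be 1-Lipschitz. Put
$$X_{r,j}=q(r)+j(Z-r),\qquad r\in[0,1],\ j=\pm1 .$$
Then $\|DX_{r,j}\|=1$ everywhere, while $\xi=\sup_r\inf_jX_{r,j}$ equals $q(Z)$ on $\{0\le Z\le1\}$. For $q=0$, the law has an atom. Next let $q(r)=\operatorname{Leb}([0,r]\setminus C)$, where $C$ is a Cantor set of positive measure. Then $q$ is injective and $q(C)$ is null, so the law has a singular continuous part.

The cause is that derivatives at different optimizers can cancel. The criterion becomes valid once we take their convex hull.

**Proposition 1.** *Suppose that $X$ has continuous paths, that $X_\lambda\in\mathbb D^{1,2}$ for all $\lambda$, that $DX$ has a continuous version, and that $\mathbb E\sup_\lambda(X_\lambda^2+\|DX_\lambda\|^2)<\infty$. Let $\mathcal C=\overline{\operatorname{conv}}\{DX_\lambda:X_\lambda=\xi\}$. Then $\xi\in\mathbb D^{1,2}$, its support is connected, and $D\xi\in\mathcal C$ a.s. For every Lebesgue-null Borel set $N$, we have $0\in\mathcal C$ a.s. on $\{\xi\in N\}$.*

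Thus, if $\xi$ lies in a countable set $\mathcal T$ whenever $0\in\mathcal C$, the law is absolutely continuous outside $\mathcal T$. For Gaussian processes we can say much more, with no condition on derivatives.

**Definition 1.** A law is *regular off $c$* if its cdf is continuously differentiable on $\mathbb R\setminus\{c\}$ and, on each of $(-\infty,c)$ and $(c,+\infty)$, the derivative is either strictly positive or identically zero.

Such a law has no singular part other than a possible atom at $c$. Its support is $\{c\}$, a half-line with endpoint $c$, or $\mathbb R$. Our main result is the following.

**Theorem 1.** *Let $X$ be Gaussian with continuous paths on $\Lambda$, and let $\sigma^2=\sup_\lambda\operatorname{Var}X_\lambda$.*

1. *If $X$ is centered, the law of $\xi$ is regular off $0$. More generally, if the constant function $c$ belongs to the support of the law of $X$ in $C(\Lambda)$, the law of $\xi$ is regular off $c$.*

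2. *Let the mean be arbitrary. Suppose that $p_u:=\mathbb P(\sup_\Lambda X\le u)>0$ and $\mathbb P(\xi>u)>0$. Then $h$ is finite and locally Lipschitz on $(u,+\infty)$, and for almost every $t>u$,*
$$\frac{\phi(h(t))}{\sigma}\ \le\ f(t)\ \le\ \phi(h(t))\,\frac{h(t)-\Phi^{-1}(p_u)}{t-u}. \tag{2}$$

The dual of part 2 follows by changing signs and exchanging suprema with infima. Both inequalities in (2) are equalities when $\Lambda$ is a singleton. Neither depends on the number of optimizations.

The support condition in part 1 cannot be dropped, by Example 1. If two different constants lie in the support, the density is continuous and positive on all of $\mathbb R$.

**Corollary 1.** *If $X$ is centered Gaussian with continuous paths, then for every $t\neq0$,*
$$f(t)\le\frac{1+2\sqrt{-\log\mathbb P(\|X\|\le|t|/2)}}{|t|}.$$
*If in addition $\mathbb P(\sup_\Lambda X<0)>0$, the law of $\xi$ has no atom.*

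For a centered process of finite rank, part 1 follows from polar coordinates. That argument is unavailable in infinite dimension, where distinct dilations of a Gaussian measure are mutually singular. We use two substitutes. The first is Ehrhard's inequality with one non-convex set. The second is integration by parts, in the manner of Malliavin, along a vector field that stays uniformly close to the radial field. Both need homogeneity only in an asymptotic and distributional sense. We write $\rightsquigarrow$ for convergence in distribution.

**Theorem 2.** *Let $X$ be a Gaussian element of a separable Banach space, with $0$ in the support of its law. Let $\Psi_k$ be real 1-Lipschitz functions on that space with $\Psi_k(0)=0$. Suppose that, as $k\to\infty$,*
$$a^{-1}\Psi_k(aX)\rightsquigarrow\xi\qquad\text{for every }a>0. \tag{3}$$
*Then the law of $\xi$ is regular off $0$.*

This covers every Lipschitz, positively homogeneous functional of a centered Gaussian element. In particular, it covers the delta method limit of any Lipschitz, Hadamard directionally differentiable functional, when the underlying limit is such an element.

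The next result shows that, on compact sets away from zero, Theorem 1 lists all the restrictions on the law.

**Theorem 3.** *Let $0<a<b$, and let $I$ be $[a,b]$, $[-b,-a]$, or their union. Let $g:I\to(0,+\infty)$ be continuous, and let $p\ge0$ satisfy $p+\int_Ig<1$. There is a centered Gaussian process with continuous paths on a product $\Lambda_1\times\Lambda_2$ of compact metric spaces such that $\xi=\sup_{\Lambda_1}\inf_{\Lambda_2}X$ satisfies*
$$\mathbb P(\xi=0)=p,\qquad f=g\ \text{ on }I.$$
*If $I$ is a single interval, the opposite open half-line has probability zero.*

The density can therefore be nowhere differentiable on $I$, and no modulus of continuity holds in general. Smoothness returns when the process is well approximated in finite dimension. We denote the Hölder classes by $C^\nu$.

**Theorem 4.** *Let $\beta>0$. Suppose that $X=\sum_jZ_je_j$ in $C(\Lambda)$, with independent standard normal $Z_j$ and $e_j\in C(\Lambda)$, and that*
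$$\mathbb E\Big\|\sum_{j>d}Z_je_j\Big\|=O(d^{-\beta}). \tag{4}$$
*Then $f$ is locally $C^\nu$ on $\mathbb R\setminus\{0\}$ for every $0<\nu<2\beta$. For each $\beta$, some such process has a saddle value whose density is not $C^\nu$ near $1$ for any $\nu>2\beta$.*

For instance, the Lévy–Ciesielski series of Brownian motion satisfies (4) for every $\beta<1/2$. We do not settle the endpoint $\nu=2\beta$.

## 3 Spanning Tests for MSD

### 3.1 Spanning and Its Analytical Representation

Let $\mathbb K\subseteq\mathbb L\subset\mathbb R^n$ be non-empty compact portfolio sets, and let $Y_0$ be an integrable return vector. Put
$$U_{1,z}(y)=-(z-y)_+\ \ (z\in[-\infty,0]),\qquad U_{2,z}(y)=(y-z)_+\ \ (z\in[0,+\infty]),$$
and let $\mathcal Z$ be the compact set of these pairs $(i,z)$. The function
$$\Delta(\lambda,\kappa,i,z)=\mathbb E\big[U_{i,z}(\lambda'Y_0)-U_{i,z}(\kappa'Y_0)\big]$$
is continuous on $\Lambda=\mathbb L\times\mathbb K\times\mathcal Z$ and vanishes for infinite $z$.

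As in AST, $\kappa$ Markowitz-dominates $\lambda$ if $\Delta(\lambda,\kappa,\cdot)\le0$. The set $\mathbb K$ spans $\mathbb L$ if every $\lambda\in\mathbb L$ is dominated by some $\kappa\in\mathbb K$. Define
$$\rho(x)=\sup_{\lambda}\inf_{\kappa}\sup_{i,z}x,\qquad\rho^\circ(x)=\sup_\lambda\sup_{i,z}\inf_\kappa x .$$
Then $0\le\rho^\circ(\Delta)\le\rho(\Delta)$. By compactness, spanning holds if and only if $\rho(\Delta)=0$.

AST work with $\rho^\circ$. Contrary to their Proposition 1, its vanishing does not imply spanning. To see this, let asset $j\in\{1,2,3\}$ return $\pm j$ with equal probabilities. Let $\mathbb L$ consist of the three assets, and $\mathbb K$ of the first and third. The first asset is optimal for every $U_{1,z}$ and the third for every $U_{2,z}$, so $\rho^\circ(\Delta)=0$. Yet neither dominates the second.

Our results hold for both functionals. With $\rho$, the test is consistent against every failure of spanning.

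### 3.2 Limit Theory of the Subsampling Test

Let $\operatorname{oper}$ be $\rho$ or $\rho^\circ$. We test $\mathbf H_0:\operatorname{oper}\Delta=0$ against $\mathbf H_a:\operatorname{oper}\Delta>0$ at level $\alpha\in(0,1)$. Let $\Delta_T$ be the sample version of $\Delta$ based on $Y_1,\dots,Y_T$, and let $\xi_T=\sqrt T\operatorname{oper}\Delta_T$.

We recompute the statistic on each block of $b_T$ consecutive observations, with scaling $\sqrt{b_T}$. Let $s_T$ be the empirical cdf of these values, and let $q_T$ be its $1-\alpha$ quantile.

**Assumption 1.** The process $(Y_t)$ is integrable, strictly stationary and strongly mixing. The process $\sqrt T(\Delta_T-\Delta)$ converges weakly in $C(\Lambda)$ to a centered Gaussian process $\mathcal G$. The block sizes are deterministic, with $b_T\to\infty$ and $b_T/T\to0$.

The weak convergence holds, for example, if $\mathbb E|Y_0|^{2+\delta}<\infty$ and the absolute regularity coefficients are $O(k^{-a})$, for some $\delta>0$ and $a>1+2/\delta$. Indeed, the functions $y\mapsto U_{i,z}(\lambda'y)$ form a VC-subgraph class with envelope $C|y|$, so Theorem 2.1 of Arcones and Yu (1994) applies.

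**Theorem 5.** *Suppose that Assumption 1 holds.*

1. *If $\mathbf H_0$ is true and $\xi_T\rightsquigarrow\xi_\infty$ for some $\xi_\infty$, the law of $\xi_\infty$ is regular off $0$. If also $\alpha<\mathbb P(\xi_\infty>0)$, then $\mathbb P(\xi_T>q_T)\to\alpha$.*

2. *If $\mathbf H_0$ is true and $\xi_T\rightsquigarrow\xi_\infty$, then for every $\alpha\in(0,1)$ and $\eta>0$,*
$$\mathbb P\big(\xi_T>\max(q_T,\eta)\big)\to\min\{\alpha,\mathbb P(\xi_\infty>\eta)\}.$$

3. *If $\mathbf H_a$ is true, both rejection probabilities tend to one.*

No formula for $\xi_\infty$ is needed, and we do not rely on the one in Proposition 2 of AST. The following conditions ensure that a limit exists.

**Proposition 2.** *Under Assumption 1 and $\mathbf H_0$, $\xi_T$ converges in distribution in each of the following cases:*

1. *$\mathbb K$ is a singleton.*
2. *$\mathbb K$, $\mathbb L$ and $\Delta$ are definable in an o-minimal expansion of the real field. This holds if $\mathbb K$ and $\mathbb L$ are finite unions of polytopes and the law of $Y_0$ is a finite mixture of possibly degenerate normal laws.*

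AST state exactness for $\alpha<1-ch_{\mathbb L}(\mathbb K)$, where $ch_{\mathbb L}(\mathbb K)$ is a combinatorial quantity intended to bound the atom at zero. It need not do so. Take i.i.d. data on three independent assets, the first two uniform on $\{0,1\}$ and the third uniform on $\{-1,0\}$. Let $\mathbb L$ consist of the three assets and $\mathbb K$ of the first, so that $ch_{\mathbb L}(\mathbb K)=1/3$. In terms of the sample means, $\xi_T=\sqrt T(\bar Y^{(2)}-\bar Y^{(1)})_+$. The limiting atom is $1/2$, so exactness fails for $\alpha\in(1/2,2/3)$. This also shows that the threshold $\mathbb P(\xi_\infty>0)$ in Theorem 5 cannot be raised.

## 4 Conclusions

A saddle value of a centered Gaussian process with continuous paths on a compact metric space has a continuous density away from zero, positive on each half-line that carries mass. On compact sets away from zero, there is no further restriction beyond total mass. Under Assumption 1, the same regularity holds for any null limit law of the MSD spanning statistics. We leave open the behavior of the density at zero, and the existence of a null limit law for general return distributions.

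## 5 Appendix

We use the following known facts. Here $X$ is a Gaussian element of a separable Banach space, with mean $\mu$, law $\gamma$, and $\sigma^2=\sup_{\|\ell\|\le1}\operatorname{Var}\ell(X)$. In $C(\Lambda)$, this is the $\sigma^2$ of Theorem 1. The vector $Z$ is standard normal in $\mathbb R^d$.

**(G1)** (See Bogachev (1998).) In law, $X=\mu+\sum_jZ_je_j$, with a.s. convergence, and the support of $\gamma$ is $\mu+\overline{\operatorname{span}}\{e_j\}$. By Anderson's inequality,
$$\mathbb P\Big(\Big\|\sum_{j\le d}Z_je_j\Big\|\le\varepsilon\Big)\ge\mathbb P(\|X-\mu\|\le\varepsilon)>0 .$$
Also, $(\mathbb E\|X-\mu\|^r)^{1/r}\le C_r\mathbb E\|X-\mu\|$, where $C_r$ depends only on $r$.

**(G2)** (Ehrhard (1983), Latała (1996).) Let $A$ and $B$ be Borel sets of positive measure, with $B$ convex, and let $0<\theta<1$. If a Borel set $C$ contains $(1-\theta)A+\theta B$, then
$$\Phi^{-1}(\gamma(C))\ge(1-\theta)\Phi^{-1}(\gamma(A))+\theta\,\Phi^{-1}(\gamma(B)).$$

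**(G3)** (Gaussian isoperimetry; Borell (1975).) If $\Psi$ is 1-Lipschitz, $\sigma>0$ and $s<t$, then
$$\Phi^{-1}(\gamma\{\Psi\le t\})\ge\Phi^{-1}(\gamma\{\Psi\le s\})+(t-s)/\sigma .$$

**(G4)** (The transport inequality of Talagrand (1996), applied to the law of $Z$ given $Z\in B$.) For closed $B\subseteq\mathbb R^d$,
$$\mathbb E\operatorname{dist}(Z,B)^2\le-2\log\mathbb P(Z\in B).$$

**(G5)** (Nualart (2006), Section 1.3.) For a Lipschitz field $v$ on $\mathbb R^d$, let $\delta v=\langle Z,v(Z)\rangle-\operatorname{div}v(Z)$. For bounded Lipschitz $g$,
$$\mathbb E\langle\nabla g,v\rangle=\mathbb E[g\,\delta v],\qquad\mathbb E(\delta v)^2=\mathbb E|v|^2+\mathbb E\operatorname{tr}\big((\nabla v)^2\big).$$

### 5.1 Proofs of Main Results

**Proof of Proposition 1.** We use finite approximation, as do Nualart (2006) for suprema and AST. Choose maps $\pi_k:\Lambda\to\Lambda$ with finite range that move each point by at most $1/k$. Then $\xi_k=\operatorname{oper}(X\circ\pi_k)$ tends to $\xi$ a.s. and in $L^2$.

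The variable $\xi_k$ is a Lipschitz function of finitely many $X_\lambda$, and always equals one of them. The chain rule and the locality of $D$ (Nualart (2006), Propositions 1.2.4 and 1.3.16) give $\xi_k\in\mathbb D^{1,2}$ and $D\xi_k=DX_{\lambda_k}$, for a random $\lambda_k$ with $X_{\lambda_k}=\xi_k$. These derivatives are bounded in $L^2$. By Lemma 1.2.3 there, $\xi\in\mathbb D^{1,2}$ and $D\xi_k\to D\xi$ weakly in $L^2$.

Every limit point $\lambda$ of $(\lambda_k)$ satisfies $X_\lambda=\xi$. By compactness, $\operatorname{dist}(D\xi_k,\mathcal C)\to0$ a.s. By Mazur's lemma, suitable convex combinations of the tails of $(D\xi_k)$ converge to $D\xi$ a.s. Since the distance to $\mathcal C$ is convex, $D\xi\in\mathcal C$ a.s.

Finally, every $\xi\in\mathbb D^{1,2}$ has connected support (Nualart (2006), Proposition 2.1.7). It also satisfies $D\xi=0$ a.s. on $\{\xi\in N\}$ for null $N$ (Bouleau and Hirsch (1991), Theorem I.7.1.1). ∎

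**Proof of Theorem 1.** For part 1, apply Theorem 2 to $X-c$ with $\Psi_k=\operatorname{oper}$, and use (1). For part 2, apply Lemma 1 with $\Psi_k=\operatorname{oper}$ and $B=\{y:\sup y\le u\}$. Its hypothesis follows from monotonicity and (1). ∎

**Proof of Corollary 1.** By symmetry, take $t>0$, and assume $f(t)>0$. Since $f$ is continuous, (2) holds at $t$ with $u=t/2$. Now use $x\phi(x)\le1/4$, $\phi\le1/2$, $-\Phi^{-1}(p)\le\sqrt{-2\log p}$, and $p_u\ge\mathbb P(\|X\|\le u)$.

For the last assertion, $p_u>0$ for some $u<0$. Either $\mathbb P(\xi>u)=0$, or part 2 of Theorem 1 applies. In both cases there is no atom at zero. ∎

**Proof of Theorem 2.** Replacing $\Psi_k$ by $-\Psi_k$ exchanges the half-lines. So we consider $(0,+\infty)$ and assume $\mathbb P(\xi>0)>0$.

For all small $u>0$, Lemma 1 applies with $B=\{y:\|y\|\le u\}$. Hence $h$ is finite and locally Lipschitz on $(0,+\infty)$. The law has a locally bounded density $f$ there, and $f\ge\phi(h)/\sigma$ a.e. It remains to find a continuous version of $f$.

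Fix a compact interval $I\subset(0,+\infty)$, with $f\le M$ near $I$. Let $s<t$ be Lebesgue points of $f$ in $I$. Let $\omega_r$ be a smooth probability kernel, rescaled to have support in $[-r,r]$. Apply Lemma 3 to the compactly supported $\psi$ with
$$\psi'=\omega_r(\cdot-s)-\omega_r(\cdot-t).$$
For small $r$, we have $0\le\psi\le\mathbf 1_{[s-r,t+r]}$. Letting $r\downarrow0$ gives
$$|sf(s)-tf(t)|\le6\varepsilon M+K_\varepsilon\sqrt{M(t-s)} .$$
Since $\varepsilon$ is arbitrary, $t\mapsto tf(t)$ is uniformly continuous on a subset of $I$ of full measure. Thus $f$ has a continuous version. This version is everywhere at least $\phi(h)/\sigma>0$. ∎

**Proof of Theorem 3.** We use the construction and notation of Lemma 5.

*Initial step.* On $\mathbb R^2$, take $\Psi_0(x)=|x|\,\omega(x/|x|)$, with $\omega$ Lipschitz on the circle. Choose the arcs on which $\omega$ is zero, positive and negative so that:

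- $\mathbb P(\xi_0=0)=p$;
- each open half-line that meets $I$ has mass greater than the integral of $g$ over its part of $I$;
- a half-line that misses $I$ has mass zero.

If $[a,b]\subseteq I$, choose a small $a'>0$ and define $S_1$ on $[a,b]$ by $\int_{a'}^{S_1(t)}f_0=\int_a^tg$. Proceed symmetrically on the negative side. Extend $S_1$ to an increasing $C^1$ diffeomorphism that fixes $0$ and every point outside $[-M,M]$, for some $M>b+1$. Then
$$(f_{k-1}\circ S_k)\,S_k'=g\quad\text{on }I \tag{5}$$
holds for $k=1$.

*Inductive step.* Suppose that $\xi_{k-1}$ and $S_k$ satisfy (5). As $d_k\to\infty$, $f_k$ converges locally uniformly off zero to a continuous function. This limit equals $g$ on $I$ and is positive on the half-lines that meet $I$. For large $d_k$, we can therefore define $S$ on $[a,b]$ by
$$\int_a^{S(t)}f_k=\int_a^tg .$$
As $d_k\to\infty$, $S(t)\to t$ and $S'(t)=g(t)/f_k(S(t))\to1$ uniformly.

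Extend $S(t)-t$ along its tangent lines at $a$ and $b$. Multiply it by a fixed smooth cutoff that equals one on $[a,b]$ and is supported in $(a/2,b+1)$. Do this for each interval of $I$, and add the identity. For large $d_k$, the result is an admissible $S_{k+1}$ that satisfies (5), and $\delta_{k+1}\to0$ as $d_k\to\infty$. Fix $d_k$ so large that
$$\delta_{k+1}\le4^{-k},\qquad\sup_I|f_k-g|\le1/k .$$

*Limit.* Lemma 5 with $\varepsilon_k=2^{-k}$ shows that $\xi_k$ converges a.s. to a saddle value $\xi$ of the required form. Its law on the interior of $I$ has density $g$. By Theorem 1, $f=g$ on all of $I$. For $k\ge2$, we have $|\xi_k|\ge(1-\delta_k)|\xi_{k-1}|$, and $\prod_{k\ge2}(1-\delta_k)>0$. Hence $\xi$ has the sign of $\xi_0$, which gives the remaining assertions. ∎

**Proof of Theorem 4.** *Smoothness.* By symmetry, we treat $(0,+\infty)$. Fix $\vartheta\in(1+\nu,1+2\beta)$. Write $X=WX'+R$, where
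$$W^2=d^{-1}\sum_{j\le d}Z_j^2,\qquad R=\sum_{j>d}Z_je_j .$$
Then $W$ is independent of $\eta=\operatorname{oper}(X'+R)$, and $|\xi-W\eta|\le|W-1|\,\|R\|$.

Every $L^r$ norm of $W-1$ is $O(d^{-1/2})$. By (4) and (G1), every $L^r$ norm of $\|R\|$ is $O(d^{-\beta})$. Markov's inequality with large $r$ gives
$$\mathbb P(|\xi-W\eta|>d^{-\vartheta/2})=O(d^{-\vartheta/2}).$$
Let $H(x)=\mathbb P(\xi>e^x)$ and $H_d(x)=\mathbb P(W\eta>e^x)$. Since $f$ is locally bounded, $H-H_d=O(d^{-\vartheta/2})$ uniformly on bounded intervals.

The density of $\log W$ is $c_de^{-dV}$, where $V(x)=(e^{2x}-1-2x)/2$ and $c_d=O(\sqrt d)$. We have $|V'|\le C(\sqrt V+V)$, and $|V^{(j)}|\le C_j(1+V)$ for $j\ge2$. Hence
$$d\,|V^{(j)}|\le C_j\,d^{j/2}(1+dV),\qquad j\ge1 .$$
By the chain rule, the derivative of order $m-1$ of this density is uniformly $O(d^{m/2})$. Conditioning on $\eta$ gives $\|H_d^{(m)}\|_\infty=O(d^{m/2})$ for every $m$.

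On a bounded interval, $H_{4^{k+1}}-H_{4^k}$ thus has supremum norm $O(2^{-k\vartheta})$ and $C^m$ norm $O(2^{km})$. Put $\theta=(1+\nu)/m$. By the interpolation inequality for Hölder norms, its $C^{1+\nu}$ norm is
$$O\big(2^{k(1+\nu-\vartheta(1-\theta))}\big).$$
This is summable for large $m$. So $H$ is locally $C^{1+\nu}$, and $f$ is locally $C^\nu$.

*Optimality.* Fix an integer $m>2+2\beta$. Let $w_j=(-1)^j\binom mj$ and
$$\mathcal D_du=\sum_{j=0}^mw_j\,u(1+jd^{-1/2}).$$
Let $N$ be centered normal with variance $1/2$. The function $\sum_jw_je^{-(j-y)^2}$ is analytic and not identically zero. So there is $\chi\in C_c^\infty((-1,1))$ with $|\chi'|\le1/2$ and
$$c_\chi:=\sum_jw_j\,\mathbb E\chi(j-N)\ne0 .$$

In Lemma 5, take $d_0=1$, $\Psi_0(x)=x$, $M=2$, and
$$\varepsilon_k=d_k^{-\beta},\qquad a_k=2^{-k}d_k^{-1/2-\beta},\qquad S_k(t)=t+a_k\chi\big(\sqrt{d_k}(t-1)\big).$$
Then $\delta_k\le2^{-k}\varepsilon_k$. Formula (9) becomes
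$$J_k(t)=\mathbb EJ_{k-1}\Big(t+a_kW_k\,\chi\big(\sqrt{d_k}(t/W_k-1)\big)\Big).$$
For $t\in[1,2]$, the argument of $J_{k-1}$ lies in $[1/2,3]$.

Keep $\xi_{k-1}$ fixed and let $d_k\to\infty$. Then $J_k-J_{k-1}\to0$ uniformly on $[1,2]$. Since $\sqrt{d_k}(W_k-1)\rightsquigarrow N$ and $\mathbb EW_k^2=1$, the mean value theorem and uniform integrability give
$$a_k^{-1}\,\mathcal D_{d_k}(J_k-J_{k-1})\to c_\chi f_{k-1}(1)\neq0 .$$
By polar coordinates, $\xi_{k-1}$ is the product of a chi variable and an independent variable. So $J_{k-1}$ is smooth near $1$, as for $H_d$ above. Therefore $\mathcal D_{d_k}J_{k-1}=O(d_k^{-m/2})=o(a_k)$.

Put $r_k=d_k^{-1/2-\beta}/\log d_k$. We can choose $d_k\ge\max(2d_{k-1},m^2)$ successively so that $|\mathcal D_{d_k}J_k|\ge2r_k$ and, for $k\ge2$,
$$\sup_{[1,2]}|J_k-J_{k-1}|\le2^{-m-k}r_{k-1}.$$
Lemma 5 gives a limiting saddle value, whose cdf satisfies $|\mathcal D_{d_k}J|\ge r_k$ for all $k$. If $f$ were $C^\nu$ near $1$ with $2\beta<\nu<m-1$, we would have $\mathcal D_{d_k}J=O(d_k^{-(1+\nu)/2})=o(r_k)$. This is a contradiction, and larger $\nu$ are excluded a fortiori.

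It remains to check (4). Expand $X=QG$ along the coordinates of $G$. If coordinate $d+1$ lies in block $k$, then $d\le2d_k$. The expected norm of the remainder is at most
$$\|Q\|\Big(\sum_{l\ge k}\varepsilon_l^2\Big)^{1/2}=O(d_k^{-\beta})=O(d^{-\beta}).\qquad∎$$

**Proof of Theorem 5.** Under $\mathbf H_0$, put $\Psi_r(x)=\operatorname{oper}(x+r\Delta)$ for $r>0$. These maps are 1-Lipschitz and vanish at zero, and $\xi_T=\Psi_{\sqrt T}(\sqrt T(\Delta_T-\Delta))$.

Weak convergence in $C(\Lambda)$ implies convergence in the bounded Lipschitz metric. Hence the bounded Lipschitz distance between the laws of $\xi_T$ and $\Psi_{\sqrt T}(\mathcal G)$ tends to zero. Also $|\Psi_r-\Psi_{r'}|\le|r-r'|\,\|\Delta\|$, and $\sqrt{T+1}-\sqrt T\to0$. It follows that
$$\xi_T\rightsquigarrow\xi_\infty\iff\Psi_r(\mathcal G)\rightsquigarrow\xi_\infty\ \text{ as }r\to\infty\text{ through the reals}. \tag{6}$$
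Since $a^{-1}\Psi_r(a\mathcal G)=\Psi_{r/a}(\mathcal G)$, condition (3) holds. By Theorem 2, the law of $\xi_\infty$ is regular off $0$. Denote its cdf by $J$.

The rest is the standard subsampling argument of Politis, Romano and Wolf (1999). We have $\mathbb Es_T(y)=\mathbb P(\xi_{b_T}\le y)$. With mixing coefficients $\alpha_j$,
$$\operatorname{Var}s_T(y)=O\Big(b_T/T+T^{-1}\sum_{j\le T}\alpha_j\Big)\to0 .$$
So $s_T(y)\to J(y)$ in probability for every $y>0$.

If $\alpha<\mathbb P(\xi_\infty>0)$, then $J$ is continuous and strictly increasing on $(0,+\infty)$, and $J(q)=1-\alpha$ for a unique $q>0$. Hence $q_T\to q$ in probability. Otherwise $J(y)>1-\alpha$ for all $y>0$, and $q_T\to0$ in probability. Parts 1 and 2 now follow from Slutsky's lemma, because every positive number is a continuity point of $J$.

Under $\mathbf H_a$, $\xi_T/\sqrt T\to c:=\operatorname{oper}\Delta>0$ in probability. Then $\mathbb E[1-s_T(2c\sqrt{b_T})]\to0$. Thus $q_T\le2c\sqrt{b_T}=o(\sqrt T)$ with probability tending to one, which proves part 3. ∎

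**Proof of Proposition 2.** By (6) and the Lipschitz property, it suffices that $\Psi_r(x)$ converge for a dense set of $x\in C(\Lambda)$.

In case 1, $\operatorname{oper}$ is a supremum and $\Delta\le0$. By compactness, $\Psi_r(x)\to\max_{\{\Delta=0\}}x$.

In case 2, embed $\Lambda$ in a Euclidean space through $z\mapsto z/(1+|z|)$. Polynomials are dense in $C(\Lambda)$. For a polynomial $x$, the function $r\mapsto\Psi_r(x)$ is definable and bounded by $\|x\|$. Definable functions of one variable are eventually monotone (van den Dries (1998), Chapter 3), so it converges.

For normal mixtures, we use
$$\mathbb E(a+sZ)_+=s\phi(a/s)+a\Phi(a/s),\qquad s>0,$$
with value $a_+$ at $s=0$. This makes $\Delta$ definable in the expansion of the real field by Pfaffian functions, which is o-minimal (Wilkie (1999)). ∎

### 5.2 Auxiliary Lemmata

**Lemma 1.** *Let $X$ be a Gaussian element of a separable Banach space. Let $\Psi_k$ be 1-Lipschitz, with $\Psi_k(0)=0$, and suppose that (3) holds. Let $B$ be closed and convex with $\gamma(B)>0$. Suppose that*
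$$\Psi_k(x+\theta y)\le\Psi_k(x)+\theta u\qquad\text{for all }k,\ x,\ y\in B,\ \theta\in[0,1].$$
*If $\mathbb P(\xi>u)>0$, then $h$ is finite and locally Lipschitz on $(u,+\infty)$, and almost everywhere there,*
$$\frac1\sigma\le h'(t)\le\frac{h(t)-h_0}{t-u},\qquad h_0:=\Phi^{-1}(\gamma(B)).$$

*Proof.* Since $\Psi_k\le u$ on $B$, the portmanteau theorem gives $0<\gamma(B)\le J(u)<1$. In particular, $h_0$ is finite and $\sigma>0$.

Let $s<t$ be continuity points of $J$ in $(u,+\infty)$. Put $\theta=(t-s)/(t-u)$, so that $s=(1-\theta)t+\theta u$. Let
$$A_k=\{x:\Psi_k((1-\theta)x)\le(1-\theta)t\}.$$
By (3), $\gamma(A_k)\to J(t)>0$. By hypothesis, $(1-\theta)A_k+\theta B\subseteq\{\Psi_k\le s\}$. Applying (G2) and (G3), and letting $k\to\infty$, we get
$$h(s)\ge(1-\theta)h(t)+\theta h_0,\qquad h(t)\ge h(s)+(t-s)/\sigma .$$
By right continuity, both inequalities hold for all $u<s<t$.

If $h(t)=+\infty$, the first inequality forces $J=1$ on $(u,t)$, contrary to $J(u)<1$. Hence $h$ is finite, and
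$$\frac1\sigma\le\frac{h(t)-h(s)}{t-s}\le\frac{h(t)-h_0}{t-u}.\qquad∎$$

The field in the next lemma is the shortest vector that brings a point into a given convex set. For Brownian motion and a uniform ball, it is a taut string (see Lifshits and Setterqvist (2015)). We need a bound on its divergence that does not depend on the dimension.

**Lemma 2.** *Let $B\subseteq\mathbb R^d$ be closed and convex, with $0\in B$. Let $P$ be the Euclidean projection onto $2B$, and let $v(z)=z-Pz$. Then*
$$\mathbb E(\delta v)^2\le-4\log\mathbb P(Z\in B).$$

*Proof.* The field $v$ is 1-Lipschitz, and it is the gradient of the convex function $\frac12\operatorname{dist}(\cdot,2B)^2$. So $\nabla v$ is a.e. symmetric with eigenvalues in $[0,1]$, and $\operatorname{tr}((\nabla v)^2)\le\operatorname{div}v$. By (G5), $\mathbb E\,\delta v=0$, and therefore
$$\mathbb E(\delta v)^2\le\mathbb E\big[|v|^2+\langle Z,v\rangle\big].$$

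For $y\in B$, the projection inequality gives $\langle2y-Pz,v\rangle\le0$. Thus
$$|v|^2+\langle z,v\rangle=2\langle z,v\rangle-\langle Pz,v\rangle\le2\langle z-y,v\rangle .$$
Take $y$ nearest to $z$ in $B$. Since $B\subseteq2B$, we have $|v|\le\operatorname{dist}(z,B)$. The right side is then at most $2\operatorname{dist}(z,B)^2$, and (G4) completes the proof. ∎

**Lemma 3.** *Under the hypotheses of Theorem 2, for every $\varepsilon>0$ there is $K_\varepsilon<\infty$ such that, for all $\psi\in C_c^1(\mathbb R)$,*
$$|\mathbb E[\xi\psi'(\xi)]|\le3\varepsilon\,\mathbb E|\psi'(\xi)|+K_\varepsilon\big(\mathbb E\psi(\xi)^2\big)^{1/2}.$$

*Proof.* Use the series in (G1), and write $A_dz=\sum_{j\le d}z_je_j$. Since $0$ is in the support, there is a finitely supported vector $b$ with $\|\mu-A_db\|\le\varepsilon$ for all large $d$.

Take $v$ from Lemma 2 with $B=\{z:\|A_dz\|\le\varepsilon\}$, and put $w=v+b$. For every $z$,
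$$\|\mu+A_dz-A_dw(z)\|=\|\mu-A_db+A_dPz\|\le3\varepsilon. \tag{7}$$
By Lemma 2 and (G1),
$$\|\delta w\|_{L^2}\le K_\varepsilon:=|b|+2\sqrt{-\log\mathbb P(\|X-\mu\|\le\varepsilon)} .$$
This constant does not depend on $d$ or $k$.

Fix $k$, and define $\zeta(\tau,z)=e^{-\tau}\Psi_k(e^\tau(\mu+A_dz))$. This function is locally Lipschitz, hence differentiable a.e. At a point of differentiability, write $x=\mu+A_dz$ and $w=w(z)$. For real $r$,
$$e^r\zeta(\tau+r,z-rw)=e^{-\tau}\Psi_k\big(e^{\tau+r}(x-rA_dw)\big).$$
The right side differs from its value at $r=0$ by at most $|r|\,\|x-A_dw\|+o(r)$. Differentiating at $r=0$ and using (7), we obtain
$$|\zeta+\partial_\tau\zeta-\langle\nabla_z\zeta,w\rangle|\le3\varepsilon. \tag{8}$$

Let $\tau$ be uniform on $[0,1]$ and independent of $Z$. Multiply the expression in (8) by $\psi'(\zeta)$ and take expectations. The term with $\partial_\tau\zeta$ integrates to a boundary term. The term with $\nabla_z\zeta$ equals $\mathbb E[\psi(\zeta)\,\delta w]$, by (G5). Hence
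$$|\mathbb E[\zeta\psi'(\zeta)]|\le3\varepsilon\,\mathbb E|\psi'(\zeta)|+K_\varepsilon\big(\mathbb E\psi(\zeta)^2\big)^{1/2}+|\mathbb E\psi(\zeta(1,Z))-\mathbb E\psi(\zeta(0,Z))| .$$

Every expectation here involves a bounded continuous function of $\zeta$. Letting $d\to\infty$ replaces $\zeta$ by $e^{-\tau}\Psi_k(e^\tau X)$. Now let $k\to\infty$. By (3), the last term vanishes. By (3) and dominated convergence in $\tau$, the other terms converge to those in the statement. ∎

The first step of the next proof is the known max-min representation of homogeneous functions by exhausters (see Castellani (2000)). We include it because we need a continuous process on a product space.

**Lemma 4.** *Let $\Psi:\ell_2\to\mathbb R$ be $L$-Lipschitz and positively homogeneous. There are compact metric spaces $\Lambda_1,\Lambda_2$ and a bounded linear map $Q:\ell_2\to C(\Lambda_1\times\Lambda_2)$ such that $\Psi(x)=\sup_{\Lambda_1}\inf_{\Lambda_2}Qx$.*

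*Proof.* Let $\Lambda_2$ be the closed ball of radius $L$, metrized by the norm $(\sum_j4^{-j}\ell_j^2)^{1/2}$. This metric induces the weak topology, so $\Lambda_2$ is compact. For $y\in\ell_2$, the set
$$C_y=\{\ell\in\Lambda_2:\langle\ell,y\rangle\ge\Psi(y)\}$$
is non-empty, compact and convex. By the minimax theorem,
$$\min_{\ell\in C_y}\langle\ell,x\rangle=\sup_{r\ge0}\big[\Psi(ry)-L\|x-ry\|\big]\le\Psi(x),$$
with equality for $y=x$.

Let $\Lambda_1$ be the closure of $\{C_y\}$ in the Hausdorff metric. It is compact and consists of convex sets. By continuity, $\Psi(x)=\sup_{C\in\Lambda_1}\min_{\ell\in C}\langle\ell,x\rangle$.

Let $\pi_C\ell$ be the point of $C$ nearest to $\ell$ in the metric above. It is unique, so by compactness it is jointly continuous in $(C,\ell)$. Since $\pi_C$ maps $\Lambda_2$ onto $C$, we can take $(Qx)(C,\ell)=\langle\pi_C\ell,x\rangle$. ∎

**Lemma 5.** *Let $Z^{(k)}$, $k\ge0$, be independent standard normal vectors of dimensions $d_k$, and let $W_k=|Z^{(k)}|/\sqrt{d_k}$. Let $\Psi_0$ be Lipschitz and positively homogeneous. Let $S_k$ be increasing $C^1$ diffeomorphisms of $\mathbb R$ that fix $0$ and every point outside $[-M,M]$. Put $\delta_k=\sup|(S_k^{-1})'-1|$, and define*
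$$\xi_0=\Psi_0(Z^{(0)}),\qquad\xi_k=W_kS_k^{-1}(\xi_{k-1}/W_k).$$

1. *Each $\xi_k$ is a Lipschitz, positively homogeneous function of $(Z^{(0)},\dots,Z^{(k)})$. It has the sign of $\xi_0$, and its law is regular off $0$. Its cdf satisfies*
$$J_k(t)=\mathbb EJ_{k-1}\big(W_kS_k(t/W_k)\big). \tag{9}$$
*If $d_k\to\infty$ with $\xi_{k-1}$ and $S_k$ fixed, then $f_k=J_k'$ tends to $(f_{k-1}\circ S_k)S_k'$ locally uniformly off zero.*

2. *Suppose that $\varepsilon_k\in(0,1]$, $\sum\varepsilon_k^2<\infty$ and $\sum\delta_k/\varepsilon_k<\infty$. Let*
$$G=\big(Z^{(0)},\ \varepsilon_1d_1^{-1/2}Z^{(1)},\ \varepsilon_2d_2^{-1/2}Z^{(2)},\dots\big)\in\ell_2 .$$
*Then $\xi_k\to\sup_{\Lambda_1}\inf_{\Lambda_2}QG$ a.s., for some $Q$ as in Lemma 4.*

*Proof.* Define $\Gamma_k(y,w)=wS_k^{-1}(y/w)$ for $w>0$, and $\Gamma_k(y,0)=y$. This map is positively homogeneous and preserves the sign of $y$. With $r=y/w$, we have $\partial_w\Gamma_k=S_k^{-1}(r)-r(S_k^{-1})'(r)$, which vanishes for $|r|>M$. Hence
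$$|\Gamma_k-y|\le M\delta_kw,\qquad|\partial_y\Gamma_k|\le1+\delta_k,\qquad|\partial_w\Gamma_k|\le2M\delta_k. \tag{10}$$
This gives the Lipschitz property, and Theorem 2 gives regularity.

Conditioning on $W_k$ gives (9). The ratio $wS_k(t/w)/t$ lies between the positive constants $\inf S_k'$ and $\sup S_k'$. For $t\ne0$, we may therefore differentiate under the expectation:
$$f_k(t)=\mathbb E\big[f_{k-1}(W_kS_k(t/W_k))\,S_k'(t/W_k)\big].$$
For $t$ in a compact set away from zero, the integrand is bounded and jointly continuous in $(t,W_k)$. Since $W_k\to1$ in probability as $d_k\to\infty$, part 1 follows.

For part 2, write $x\in\ell_2$ in blocks $x_k\in\mathbb R^{d_k}$. Regard $\Psi_0$ as a function of $x_0$, and set
$$\Psi_k(x)=\Gamma_k\big(\Psi_{k-1}(x),|x_k|/\varepsilon_k\big).$$
Then $\xi_k=\Psi_k(G)$. By (10), the Lipschitz constants satisfy
$$L_k\le(1+\delta_k)L_{k-1}+2M\delta_k/\varepsilon_k,$$
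so they are bounded. Also $|\Psi_k(x)-\Psi_{k-1}(x)|\le M(\delta_k/\varepsilon_k)\|x\|$. Hence $\Psi_k$ converges pointwise to a Lipschitz, positively homogeneous function, to which Lemma 4 applies. ∎
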